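# A Short Proof of the PLATO Bound by Induction on the Teacher's States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PLATO algorithm of Kahn, Zhang, Levine and Abbeel trains a policy to imitate an expert at states visited by an adaptive teacher. Their main theorem bounds the policy's excess cost over $T$ steps by $\delta\sqrt{\epsilon_{\theta*}}\,O(T)+O(1)$. We prove it by one backward induction, without comparing the state or trajectory distributions of any two policies. The only analytic tools are $\log z\le z-1$ and the Cauchy–Schwarz inequality. The proof also closes a gap in the original argument, which applies the training-error bound at states where it was not assumed. The resulting $O(1)$ term is independent of $\delta$ and has the best possible constant.

## I. Introduction

An imitation learner is trained at one distribution of states and tested at the distribution that its own actions produce. DAgger [2] removes this mismatch by running the learner during training. PLATO [1] instead runs a teacher whose actions are within KL-divergence $\epsilon_{\lambda\theta}$ of the learner's. The theorem in Section V of [1] states that if $\epsilon_{\lambda\theta}=O(1/T^2)$, then the learner $\pi_\theta$ and the expert $\pi^*$ satisfy

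$$
J(\pi_\theta)\le J(\pi^*)+\delta\sqrt{\epsilon_{\theta*}}\,O(T)+O(1). \tag{1}
$$

Here $\epsilon_{\theta*}$ bounds the training error and $\delta$ bounds the cost of one mistake.

The difficulty is that the training error is controlled only where the teacher goes. The proof in [1] handles this with an imported bound on the distance between the two state distributions. We replace that bound with an observation about a single step: a set of actions that the teacher never takes has probability at most $\epsilon_{\lambda\theta}$ under the learner. Taking such an action costs at most the remaining horizon. Induction then gives

$$
J(\pi_\theta)\le J(\pi^*)+\delta T\sqrt{\epsilon_{\theta*}}+\binom T2\epsilon_{\lambda\theta}. \tag{2}
$$

The entire proof consists of the Bellman identity (3), Lemma V.1 and the induction in Theorem V.2. The later extension and the examples are not needed for it.

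## II. Related Work

The only earlier proof of (1) that we know is the one in [1]. It combines the telescoping argument of Ross et al. [2, Theorem 2.2] with a state-distribution bound taken from Schulman et al. [3], which rests on a coupling of trajectories. The telescoping identity is the performance difference lemma [4], and our identity (3) is its one-step form.

Later analyses of related problems also move an expectation from one policy's distribution to another's. Spencer et al. [5] assume a bounded density ratio. Foster et al. [6] use a Hellinger change of measure on trajectories, together with a stopping time that truncates the accumulated advantage. We work with the remaining excess cost, which is at most $T$ and needs no truncation.

Several of our ingredients are old. Charging the whole horizon for leaving a set of known states is an idea found in Kearns and Singh [7], and in imitation learning in [8], [9]. The inequalities behind Lemma V.1 are classical [10, Section 2.4], and we reprove them. The extension in Theorem V.3 uses the Jensen step behind the Donsker–Varadhan formula [11], and logarithmic transforms are familiar from KL control [12]. Our contribution is to show that PLATO's constraint directly bounds the probability of leaving the teacher's states, and that this suffices for (1).

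## III. Preliminaries and Overview

We consider a controlled Markov process with horizon $T$, a fixed initial distribution, and costs $c(x,u)\in[0,1]$. The state and action spaces may be continuous, and all functions are measurable. We include the current observation in the state $x$, so a learner that reads only the observation is a particular kind of policy. Policies may depend on time, which we omit from the notation. The expected total cost of $\pi$ is $J(\pi)$.

As in the analysis of [1], we fix an expert $\pi^*$, a learner $\pi_\theta$, and a teacher $\pi_\lambda$ adapted to that learner. The teacher minimizes its cost-to-go plus $\lambda$ times its KL-divergence from the learner, and $\lambda$ is chosen to make this divergence small. Only the size of the divergence matters below. We write $d_\lambda^t$ for the law of the state at time $t$ when the teacher runs.

## IV. Induction on the Teacher's States

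### A. Description of the recursion

Let $V_t^\theta(x)$ and $V_t^*(x)$ be the expected costs of steps $t,\dots,T$, starting from $x$, under the learner and the expert. Both vanish at $t=T+1$. The *remaining excess cost* is $\Delta_t=V_t^\theta-V_t^*$, so that $J(\pi_\theta)-J(\pi^*)=\mathbb E\,\Delta_1(x_1)$. With $x'$ denoting the next state, put

$$
\begin{aligned}
Q_t(x,u)&=c(x,u)+\mathbb E[V^*_{t+1}(x')\mid x,u],\\
A_t(x)&=\mathbb E_{u\sim\pi_\theta}Q_t(x,u)-\mathbb E_{u\sim\pi^*}Q_t(x,u),\\
g_t(x,u)&=\mathbb E[\Delta_{t+1}(x')\mid x,u].
\end{aligned}
$$

The Bellman equations read $V_t^\theta=\mathbb E_{\pi_\theta}[Q_t+g_t]$ and $V_t^*=\mathbb E_{\pi^*}Q_t$. Subtracting them gives

$$
\Delta_t(x)=A_t(x)+\mathbb E_{u\sim\pi_\theta}\,g_t(x,u). \tag{3}
$$

Since costs lie in $[0,1]$, we also have $g_t\le T-t$ everywhere.

### B. Relationship to previous work

Table I compares the two proofs.

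| Task | Proof in [1] | This proof |
|---|---|---|
| Accumulate cost | telescoping over hybrid policies | identity (3) |
| Compare learner and expert | 0-1 loss and two cited inequalities | Lemma V.1(b) |
| Compare teacher and learner | cited bound on state distributions | Lemma V.1(a) |
| Bound the loss off the teacher's states | $l^{\max}\le\sqrt{\epsilon_{\theta*}}$ | not needed |

*Table I: Ingredients of the two proofs.*

The last row is the gap in the original argument. The chain of inequalities in [1] ends at

$$
J(\pi_\theta)-J(\pi^*)\le\delta T\sqrt{\epsilon_{\theta*}}+\delta T(T+1)\sqrt{\epsilon_{\theta*}}\sqrt{\epsilon_{\lambda\theta}}. \tag{4}
$$

To get there, it bounds the largest imitation loss $l^{\max}$ by $\sqrt{\epsilon_{\theta*}}$. This maximum ranges over the learner's states too, whereas the training error is assumed small only at the teacher's. Section VI shows that (4) can fail. Using $l^{\max}\le1$ instead leaves a term of order $\delta T$, which does not give (1).

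## V. Theoretical Analysis

We use the three assumptions of [1]. Each is needed only at *teacher states*, meaning for every $t\le T$ and $d^t_\lambda$-almost every $x$.

- **(A1) Teacher constraint.** $D_{\rm KL}(\pi_\lambda(\cdot|x)\,\|\,\pi_\theta(\cdot|x))\le\epsilon_{\lambda\theta}$.
- **(A2) Training error.** $D_{\rm KL}(\pi_\theta(\cdot|x)\,\|\,\pi^*(\cdot|x))\le\epsilon_{\theta*}$.
- **(A3) Cost-to-go difference.** $Q_t(x,u)-Q_t(x,u^*)\le\delta$ almost surely for independent $u\sim\pi_\theta(\cdot|x)$ and $u^*\sim\pi^*(\cdot|x)$, where $\delta\ge0$.

These are stated in the sense in which the proof in [1] uses them. Thus (A2) concerns the teacher's distribution rather than a finite sample, and (A3) concerns the actions actually drawn. The notation of [1] could also be read as assuming only the averaged bound $A_t\le\delta$. Section VI shows that (1) is then false in general. It also proves that version when the expert is exactly optimal, or when the constants may depend on $\epsilon_{\theta*}$.

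**Lemma V.1.** *Let $p,q$ be probability distributions with $D_{\rm KL}(p\|q)\le\epsilon$.*

*(a) If $p(B)=0$, then $q(B)\le\epsilon$.*

*(b) Let $f$ be bounded and $\delta\ge0$. If $f(u)-f(v)\le\delta$ almost surely for independent $u\sim p$ and $v\sim q$, then $\mathbb E_pf-\mathbb E_qf\le\delta\sqrt\epsilon$.*

*Proof:* Use densities with respect to a common measure. By $\log z\le z-1$,

$$
\epsilon\ \ge\ -2\,\mathbb E_p\log\sqrt{q/p}\ \ge\ 2-2\int\sqrt{pq}\ =\ \int(\sqrt p-\sqrt q)^2 .
$$

Restricting the last integral to $B$ proves (a).

For (b), subtract a constant from $f$ so that its essential infimum under $q$ is $0$. Then, up to null sets, $f\ge0$ where $q>0$ and $f\le\delta$ where $p>0$. Hence

$$
\int f\,(p-q)\ \le\ \delta\int(p-q)^+\ =\ \frac\delta2\int|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)\ \le\ \delta\sqrt\epsilon,
$$

by Cauchy–Schwarz and $\int(\sqrt p+\sqrt q)^2\le4$. $\square$

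**Theorem V.2.** *Under (A1)–(A3), the bound (2) holds. In particular, (1) holds when $\epsilon_{\lambda\theta}=O(1/T^2)$.*

*Proof:* Set $b_{T+1}=0$ and $b_t=b_{t+1}+\delta\sqrt{\epsilon_{\theta*}}+(T-t)\epsilon_{\lambda\theta}$. We show by backward induction that $\Delta_t\le b_t$ holds $d_\lambda^t$-almost everywhere. At $t=T+1$ both sides are zero.

Suppose the claim holds at $t+1$. Conditioning on the teacher's state and action at time $t$ gives $g_t(x_t,u_t)\le b_{t+1}$ almost surely along the teacher's run. So for $d_\lambda^t$-almost every $x$, the set $B=\{u:g_t(x,u)>b_{t+1}\}$ has $\pi_\lambda(B|x)=0$, and

$$
\begin{aligned}
\Delta_t(x)&\le A_t(x)+b_{t+1}+(T-t)\,\pi_\theta(B|x)\\
&\le\delta\sqrt{\epsilon_{\theta*}}+b_{t+1}+(T-t)\,\epsilon_{\lambda\theta}\ =\ b_t .
\end{aligned}
$$

The first line follows from (3), because $g_t\le b_{t+1}$ off $B$, $g_t\le T-t$ on $B$, and $b_{t+1}\ge0$. The second line bounds $A_t(x)$ by Lemma V.1(b) with (A2) and (A3), and bounds $\pi_\theta(B|x)$ by Lemma V.1(a) with (A1).

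Since $d_\lambda^1$ is the initial distribution, $J(\pi_\theta)-J(\pi^*)=\mathbb E\,\Delta_1(x_1)\le b_1$, which is (2). $\square$

If $\epsilon_{\lambda\theta}\le C/T^2$, the last term of (2) is at most $C/2$, even when $\delta$ grows with $T$. If (A2) and (A3) are assumed at every state, then $A_t\le\delta\sqrt{\epsilon_{\theta*}}$ everywhere, and (3) bounds the excess cost by $\delta T\sqrt{\epsilon_{\theta*}}$. So under the extra assumption used to derive (4), we recover (4) without its second term.

**Extension to average errors.** Supervised learning more naturally controls an average error than an almost-sure one. Taking logarithms in (3) handles this case, at the price of a factor of two.

**Theorem V.3.** *Assume (A3), and assume (A1) and (A2) only on average over a uniform $t\in\{1,\dots,T\}$ and $x\sim d_\lambda^t$. Then*

$$
J(\pi_\theta)\le J(\pi^*)+2\delta T\sqrt{\epsilon_{\theta*}}+2T^2\epsilon_{\lambda\theta}.
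$$

*Proof:* Let $k_t(x)$ and $\ell_t(x)$ be the divergences in (A1) and (A2), and put $W_t=2T-\Delta_t\in[T,3T]$. Fix a teacher state $x$, and let $w(u)=2T-g_t(x,u)=\mathbb E[W_{t+1}(x')\mid x,u]$. By (3), $\mathbb E_{\pi_\theta}w=W_t+A_t$. For one step of the teacher,

$$
\begin{aligned}
\mathbb E[\log W_{t+1}(x')\mid x]
&\le\mathbb E_{\pi_\lambda}\log w
=\mathbb E_{\pi_\lambda}\log\frac{w\,\pi_\theta}{\pi_\lambda}+k_t\\
&\le\log(W_t+A_t)+k_t\\
&\le\log W_t+\delta\sqrt{\ell_t}/T+k_t .
\end{aligned}
$$

The first two inequalities are Jensen's. The third uses $\log z\le z-1$, Lemma V.1(b) and $W_t\ge T$. Now take expectations along the teacher's run, sum over $t$, and use the concavity of the square root. Since $W_{T+1}=2T$,

$$
\frac{\mathbb E\,\Delta_1}{2T}\ \le\ -\mathbb E\log\frac{W_1}{2T}\ \le\ \delta\sqrt{\epsilon_{\theta*}}+T\epsilon_{\lambda\theta}. \qquad\square
$$

## VI. Examples

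**Sharpness of the additive term.** We adapt the usual example of compounding errors [8]. States and actions lie in $\{0,1\}$, with $x_1=0$, $x_{t+1}=u_t$ and $c(x,u)=u$. For $\eta>0$, the three policies choose action $1$ with the following probabilities.

| State | Teacher | Learner | Expert |
|---|---|---|---|
| $0$ | $0$ | $1-e^{-\eta}$ | $1-e^{-\eta}$ |
| $1$ | $1$ | $1$ | $0$ |

At both states, (A1) holds with $\epsilon_{\lambda\theta}=\eta$ and (A3) holds with $\delta=T$. The teacher never leaves state $0$, so (A2) holds with $\epsilon_{\theta*}=0$. The expected cost of step $t$ is at most $\eta$ for the expert, and is $1-e^{-t\eta}\ge t\eta-t^2\eta^2/2$ for the learner. Therefore

$$
J(\pi_\theta)-J(\pi^*)\ \ge\ \binom T2\eta-\frac{T^3\eta^2}{2}.
$$

Letting $\eta\to0$ shows that the coefficient $\binom T2$ in (2) cannot be lowered. For $\eta=1/T^2$, the excess cost is at least $1/2-1/T$, while the right side of (4) is zero. Thus (4) fails for $T\ge3$, and the $O(1)$ term in (1) is necessary.

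**The meaning of $\delta$.** Suppose (A3) is replaced by $A_t\le\delta$. Take a single state, real actions, and the cost $c(u)=\mathbf 1[|u|>1]$. Let $\pi^*=\mathcal N(0,1)$, the best Gaussian policy of unit variance, and let $\pi_\lambda=\pi_\theta=\mathcal N(m,1)$ with $m>0$. Then $\epsilon_{\lambda\theta}=0$ and $\epsilon_{\theta*}=m^2/2$. The quantity $A_t$ is a positive constant independent of $t$ and $T$, which we take as $\delta$. The excess cost is exactly $\delta T$. Given any $C$, choose $m$ with $C\sqrt{\epsilon_{\theta*}}<1$. The bound $C\delta\sqrt{\epsilon_{\theta*}}\,T+O(1)$ then fails as $T\to\infty$. So the averaged version of (1) does not hold with a universal constant.

It does hold under either of two further conventions.

1. *The expert is optimal among all policies from every state.* Then $Q_t(x,u)\ge V_t^*(x)$ for all $u$, with equality for $\pi^*$-almost every $u$. At teacher states, (A2) makes $\pi_\theta$ absolutely continuous with respect to $\pi^*$, so equality also holds for $\pi_\theta$-almost every $u$. Hence (A3) holds with $\delta=0$, and Theorem V.2 bounds the excess cost by $O(1)$.
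2. *The constant in $O(T)$ may depend on $\epsilon_{\theta*}$.* Summing (3) in expectation along the learner's run bounds the excess cost by $\delta T$, which gives (1) when $\epsilon_{\theta*}>0$. When $\epsilon_{\theta*}=0$, apply Theorem V.2 with $T$ in place of $\delta$, for which (A3) always holds.

## VII. Discussion

The PLATO bound follows from a one-step account of the remaining excess cost. At a teacher state, the learner pays at most $\delta\sqrt{\epsilon_{\theta*}}$ for imperfect imitation, and at most $(T-t)\epsilon_{\lambda\theta}$ for the chance of taking an action that the teacher would never take. These two charges sum to the two terms of (1).

Like the original theorem, our results take the training error under the teacher's distribution as given. They do not address generalization from a finite dataset or convergence of the training iterations. Theorem V.3 may be a useful starting point for those questions, since it needs only average errors.
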